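# Generalized multiple depot traveling salesmen problem – all liftings of rooted facets and hardness of general lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized multiple depot traveling salesmen problem (GMDTSP), routes based at several depots must visit at least one target of every cluster. Sundar and Rathinam showed that each facet of the multiple depot traveling salesmen (MDTSP) polytope lifts sequentially to a facet of the GMDTSP polytope, at the price of one routing problem per coefficient. We strengthen this theorem for *rooted* facets. These are the nontrivial facets that have nonnegative coefficients and stay valid when only one specified target must be visited; they include the nontrivial sub-tour and path elimination facets. We show that every rooted facet has an explicit laminar form, and we list in closed form all of its liftings, sequential or not, for arbitrary clusters. A new family of rooted facets on $n$ targets shows that sequential lifting can miss all but $O(n^3)$ of exponentially many liftings. One linear program of polynomial size implies all liftings of all rooted facets. For arbitrary facets, with the number of depots part of the input, finding even one lifting is NP-hard. As in the earlier integer program, a depot may serve any number of routes.

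## 1. Introduction

The GMDTSP models routing and ring design problems in which a request can be served at any one of several locations. An instance has a set $D$ of depots and a set $T$ of $n$ targets, partitioned into clusters $C_1,\dots,C_m$. One seeks a cheapest collection of routes that meets every cluster, each route returning to the depot from which it started. The MDTSP is the case in which every target must be visited. Its polytope $Q$ is a face of the GMDTSP polytope $P$.

The central polyhedral result of Sundar and Rathinam (2015, Proposition 3.1) turns a facet $\alpha x\ge\eta$ of $Q$ into a facet

$$\alpha x+\sum_{v\in T}\beta_v(1-y_v)\ge\eta \tag{1}$$

of $P$, where $y_v$ indicates a visit to $v$. The coefficients are found one at a time, each by optimizing over a face of $P$. That result gives no formula for them and does not say whether other liftings exist.

This paper settles both questions for rooted facets, defined in Sec. 2.1, and shows that some restriction on the facet is needed.

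1. Every rooted facet is given by vertex potentials and a weighted laminar family (Proposition 3.1).
2. For every rooted facet and every clustering, we list all facets (1) explicitly (Proposition 3.2, the main result). The only data needed are $\eta$ and the length of a shortest route through each target.
3. A new family of rooted facets has members with $2^{n-4}-(n-4)$ liftings, of which only $O(n^3)$ are sequential (Proposition 3.3 and Corollary 3.2).
4. For arbitrary facets and an unbounded number of depots, computing any one lifting is NP-hard (Proposition 3.4).
5. A class of valid inequalities containing all liftings of all rooted facets can be separated in polynomial time (Proposition 4.1).

### 1.1 Related work

Path elimination constraints go back to Laporte et al. (1986). Benavent and Martínez (2013) studied $Q$ and proved that sub-tour elimination, path elimination and comb-type inequalities give facets of it. Sundar and Rathinam (2015) lifted such inequalities to $P$ by the procedure of Padberg (1975), following the single-tour analysis of Fischetti et al. (1995). Later path elimination constraints and formulations, developed mainly for directed models without clusters, appear in Bektaş et al. (2017, 2020) and uit het Broek et al. (2021). We know of no later improvement of the lifting theorem for $P$.

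Several tools used here are borrowed. The correspondence between liftings and vertices of a polyhedron is due to Zemel (1978). Fractional liftings that no sequence produces are known for the knapsack polytope (Balas and Zemel, 1978). The tree-splitting process in Proposition 3.1 adapts the disjoint paths algorithm of Suurballe and Tarjan (1984). The copying of vertices in Proposition 3.4 follows Naddef and Rinaldi (1993) and Balas and Fischetti (1993).

Sec. 2 fixes the model. Sec. 3 contains the lifting theorem, the new facets and the hardness result. Sec. 4 treats separation.

## 2. Problem Formulation

Let $V=T\cup D$, and let $E$ consist of all pairs of vertices with at least one end in $T$. We write $\gamma(S)$ for the edges inside $S$, $\delta(S)$ for those leaving $S$, and $(S:S')$ for those between $S$ and $S'$. For a vector $b$ and an index set $I$, put $b(I)=\sum_{i\in I}b_i$.

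A *route* is a closed walk $d,v_1,\dots,v_s,d$ with $d\in D$ and $s\ge1$ distinct targets. For $s=1$ it is a *return trip* and uses its edge twice. A *solution* is a set of routes with pairwise disjoint sets of targets. It is encoded by its edge multiplicities $x$ and the incidence vector $y$ of its targets, so that

$$x(\delta(v))=2y_v\qquad(v\in T). \tag{2}$$

Let $\mathcal U$ be the family of subsets of $T$ that meet every cluster. Then $P$ is the convex hull of the solutions whose target set is in $\mathcal U$, and $Q$ is its face $y=\mathbf 1$.

These are the polytopes of the integer program of Sundar and Rathinam, which does not limit the number of routes at a depot. That program also admits paths $d,v,d'$, but each is the midpoint of two return trips.

Let $W$ be the set of targets that form singleton clusters. The affine hull of $Q$ is given by (2) and $y=\mathbf 1$, and that of $P$ by (2) and $y_v=1$ for $v\in W$ (Sundar and Rathinam, 2015, Lemma 3.1). Hence $\dim P=\dim Q+|T\setminus W|$.

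Given an inequality $\alpha x\ge\eta$, we regard $\alpha_e$ as the *length* of $e$. A *tight solution* visits all of $T$ and has length $\eta$. A facet of $Q$ is *trivial* if it is induced by $x_e\ge0$, or by $x_e\le1$ with $e\in\gamma(T)$. For a nontrivial facet, every edge occurs in some tight solution.

### 2.1 Rooted inequalities

The inequality $\alpha x\ge\eta$ is *rooted at* $r\in T$ if $\alpha\ge0$ and every route through $r$ has length at least $\eta$. After subtracting a multiple of the equation $x(\delta(r))=2$, we may assume that some edge at $r$ has length zero. A *rooted facet* is a rooted inequality, normalized in this way, that defines a nontrivial facet of $Q$. It has $\eta>0$, since otherwise every edge would have length zero. Define

$$\rho_v=\text{the minimum length of a route through }v,\qquad H=\{v\in T:\rho_v>0\}.$$

Each $\rho_v$ is found by one minimum cost flow computation per depot.

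For examples, take distinct targets $j,j'$, a set $\emptyset\ne D'\subsetneq D$, and $F=(D':\{j\})\cup(\{j'\}:D\setminus D')$. On $Q$, the sub-tour elimination constraints and the two kinds of path elimination constraints read

$$x(\delta(S))\ge2,\qquad x\big(\delta(S\cup\{j,j'\})\setminus F\big)\ge1,\qquad x\big(\delta(\{j,j'\})\setminus F\big)+x(\delta(j))-x_{jj'}\ge2. \tag{3}$$

Here $\emptyset\neq S\subseteq T$, with $j,j'\notin S$ in the second inequality. The first two are rooted at any target of $S$ and have $H=S$. The third is rooted at $j$ and has $H=\{j\}$. In all three, $\rho_v=\eta$ on $H$.

## 3. Polyhedral analysis

Let $\alpha x\ge\eta$ define a facet $F_0$ of $Q$. A *lifting* is a vector $\beta\in\mathbb R^T$, zero on $W$, for which (1) is valid and facet-defining for $P$. Let $f(U)$ be the minimum length of a solution whose target set is exactly $U$. The vectors that make (1) valid form the polyhedron

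$$L=\{\beta:\ \beta_v=0\ (v\in W),\quad \beta(T\setminus U)+f(U)\ge\eta\ (U\in\mathcal U)\}.$$

The first lemma is Zemel's correspondence in the present setting.

**Lemma 3.1.** *The facets of $P$ whose intersection with $Q$ is $F_0$ correspond bijectively to the liftings, and the liftings are the vertices of $L$.*

**Proof.** On the affine hull of $Q$, an inequality defining such a facet is a positive multiple of $\alpha x\ge\eta$. Up to scaling and the equations of $P$, it therefore has the form (1), with a unique $\beta$.

For $\beta\in L$, the affine hull of the face defined by (1) meets $\{y=\mathbf1\}$ exactly in the affine hull of $F_0$. Its dimension is thus $\dim Q-1$ plus the rank of the vectors $\mathbf1-y$ over the solutions in the face. These vectors are the normals of the inequalities of $L$ that are tight at $\beta$. The face is a facet exactly when their rank is $|T\setminus W|$, that is, when $\beta$ is a vertex. ∎

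To use the lemma we must control $f$, and for this we first describe all rooted inequalities. A *laminar system* for $(r,\eta)$ consists of:

- potentials $\pi\in\mathbb R_+^V$ with $\pi_r=0$;
- a laminar family $\mathcal A$ of subsets of $V\setminus\{r\}$, each containing a depot;
- a weight $z_A>0$ and an *entrance* $g_A\in A\cap T$ for each $A\in\mathcal A$.

Write $A^\circ=A\setminus\{g_A\}$ and $z(v)=\sum_{A\ni v}z_A$. We require:

i. $\pi_{g_A}\le\pi_v$ for all $v\in A$;

ii. if $A,B\in\mathcal A$ and $g_A\in B\subseteq A$, then $g_B=g_A$;

iii. $2\pi_d+z(d)\ge\eta$ for all $d\in D$.

An *arc* is a pair $(u,v)$ with $u\in T$ and $v\in V\setminus\{u,r\}$. It *pierces* $A$ if $u\notin A$ and $v\in A^\circ$. Put

$$c(u,v)=\pi_v-\pi_u+\sum\{z_A:(u,v)\text{ pierces }A\}.$$

Let $\alpha^*_e$ be the maximum of $0$ and the values of $c$ on the one or two arcs that orient $e$. We call $\alpha^*x\ge\eta$ a *laminar inequality*.

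Consider a route $R$ with depot $d$ and a target $u$ on it, where $u=r$ or $R$ avoids $r$. Direct both halves of $R$ from $u$ to $d$, and let $n_A$ count the resulting arcs that pierce $A$. The potentials telescope, so

$$\alpha^*(R)\ge2(\pi_d-\pi_u)+\sum_Az_An_A. \tag{4}$$

Moreover,

$$n_A\ge1\quad\text{if } d\in A,\ u\notin A^\circ\text{ and }R\text{ has a vertex outside }A. \tag{5}$$

Indeed, if $u\notin A$, both halves enter $A$ and at most one contains $g_A$. If $u=g_A$, a half that leaves $A$ must re-enter at another vertex.

**Proposition 3.1.** *Every laminar inequality is rooted at $r$. Conversely, if $\alpha x\ge\eta$ is rooted at $r$, then some laminar system for $(r,\eta)$ has $\alpha^*\le\alpha$. For a rooted facet, $\alpha^*=\alpha$.*

**Proof.** The first claim follows from (4), (5) and iii with $u=r$.

For the converse, let $\pi_v$ be the distance from $r$ to $v$ along arcs, and fix a shortest path arborescence. Depots are leaves of it. The reduced lengths $\bar\alpha(u,v)=\alpha_{uv}+\pi_u-\pi_v$ are nonnegative and vanish on the arborescence.

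We dismantle the arborescence over time. At time $0$, delete its arcs leaving $r$. Each component of the current forest has a *top* vertex. For $u,v$ in different components $A,B$, let $s(u,v)=s(A,B)$ be the time at which they were separated. An arc $(u,v)$ is a *candidate* if its ends are in different components and $v$ is not a top.

Repeatedly choose a candidate minimizing $s(u,v)+\bar\alpha(u,v)$, advance the time to this value $t_v$, and delete the forest arc entering $v$. Time never decreases, because a new candidate has $s(u,v)$ equal to the current time. The arc $(r,v)$ is a candidate as long as $v$ is not a top, so the process ends with singletons. Put $t_v=0$ for the children of $r$.

We claim that, for any two current components $A,B$, there are directed paths from $r$ to their tops such that:

- the paths share only $r$;
- their union meets $A\cup B$ only in the two tops;
- their total reduced length is at most $s(A,B)$.

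At time $0$, use the deleted arcs and the trivial path at $r$. Suppose next that a candidate $(u,v)$ with $u\in B$ splits $A$ into $A'$, containing the old top, and $A''$, with top $v$. For any other component $C$, the old paths for $(A,C)$ serve for $(A',C)$. They serve for $(A'',C)$ once the first is prolonged inside $A$ along the arborescence to $v$. For $(A',A'')$, take the paths for $(A,B)$ and prolong the second along the arborescence to $u$, and then by $(u,v)$. Their reduced length is at most $s(A,B)+\bar\alpha(u,v)=t_v$. This proves the claim.

When a depot $d$ is split off, apply the claim to $(A',\{d\})$ and prolong the first path along the arborescence to $d$. This gives a route through $r$ of length at most $2\pi_d+t_d$. If $d$ is a child of $r$, the return trip has that length. Hence $2\pi_d+t_d\ge\eta$.

Let $\mathcal A$ consist of the components that contain a depot, have at least two vertices, and exist for a positive time. Let $z_A$ be that time and $g_A$ the top. The family is laminar, i and ii hold, and iii follows from $z(d)=t_d$. An arc pierces the current component of its head only while it is a candidate, which lasts at most $\bar\alpha(u,v)$. Thus $c(u,v)\le\alpha_{uv}$, and $\alpha^*\le\alpha$.

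For a rooted facet, each tight solution satisfies $\eta\le\alpha^*x\le\alpha x=\eta$. Since every edge occurs in one, $\alpha^*=\alpha$. ∎

Now fix a rooted facet and any laminar system with $\alpha^*=\alpha$. In a tight solution the route through $r$, called the *main route*, has length $\eta$, and all other routes have length zero. Direct the main route from $r$. Equality must hold in (4), (5) and iii, which gives the following property.

> **(T)** Every arc of a main route has $c(u,v)=\alpha_{uv}$. Each set containing its depot is pierced exactly once, and no other set is pierced.

Every edge $rd$ occurs in a tight solution, so $2\pi_d+z(d)=\eta$ for every depot $d$. In such a solution the arc $(r,d)$ is one half of the main route and accounts for all piercings. Denote the other half by $M_d$. It pierces no set, so $\alpha_{uv}=\pi_v-\pi_u$ on its arcs.

**Lemma 3.2.** *A rooted facet has the following properties.*

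1. *Every target outside $H$ has a return trip of length zero, and every main route contains $H$.*
2. *For each $A\in\mathcal A$, some main route avoids $A^\circ$. In particular, $H\cap A^\circ=\emptyset$.*
3. *$\pi_v=0$ for $v\in H$.*
4. *For $v\in H$, we have $\rho_v=\eta-z(v)$, and every route through $v$ shorter than $\eta$ lies inside a set with entrance $v$.*

**Proof.** (1) The second assertion holds because the other routes have length zero. For the first, let $v$ lie on a route of length zero with depot $d$. This route avoids $r$. For each of its edges $ab\in\gamma(T)$, both $c(a,b)$ and $c(b,a)$ are nonpositive. Hence neither arc pierces a set, and $\pi_a=\pi_b$.

Direct the route from $v$. If $(v,d)$ pierces some set, the largest such set is pierced by the route, by (5). This must happen on a last arc $(a,d)$, which then pierces every set pierced by $(v,d)$. If $(v,d)$ pierces no set, take either last arc. In both cases $c(v,d)\le c(a,d)\le0$, so $\alpha_{vd}=0$.

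(2) Suppose that a main route with depot $d$ meets $A^\circ$. If $d\notin A$, then by (T) it passes from outside $A$ through $g_A$ into $A^\circ$. If $d\in A$, the half that does not pierce $A$ does the same. In either case

$$x(\{g_A\}:V\setminus A)=1.$$

If (2) failed, this equation would hold on the whole facet. For $V\setminus A=\{r\}$, the facet would be trivial. Otherwise the left side takes both values $0$ and $2$ on $Q$: the first with a return trip to a depot in $A$, and the second with a return trip to a depot outside $A$ or with $g_A$ between two targets outside $A$. This is impossible, since a hyperplane containing a facet cannot have points of $Q$ strictly on both sides.

(3) Suppose that $v\in H$ has $\pi_v>0$, and put $S=\{u\in V:\pi_u=0\}$. Each $M_d$ contains $v$, and $\pi$ is nondecreasing along it, so $\pi_d>0$. If $d\in A$, then $M_d$ enters $A$ at $g_A$ and stays in $A^\circ$ afterwards. Since $v\notin A^\circ$, it follows that $\pi_{g_A}\ge\pi_v>0$. By i, the set $S$ consists of targets and meets no member of $\mathcal A$.

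For $u\in S$ and $d\in D$ we have $\alpha_{ud}\ge\pi_d>0$, so $S\subseteq H$ by (1). Arcs entering $S$ have $c<0$ and lie on no main route. Hence all tight solutions satisfy $x(\delta(S))=2$.

The normalization gives $|S|\ge2$, so $x(\delta(S))\ge2$ defines a proper face, which must be our facet. That face contains a solution with one route on $S$ and return trips for all other targets. Its main route misses $v$, contradicting (1).

(4) The case $v=r$ is clear. Let $v\in H\setminus\{r\}$. Routes containing $r$ have length at least $\eta$. For a route $R$ through $v$ that avoids $r$, formulas (4) and (5) with parts 2 and 3 give

$$\alpha(R)\ge\eta-\sum\{z_A:A\text{ contains all vertices of }R\}.$$

Every set in this sum has entrance $v$. This proves the second assertion and $\rho_v\ge\eta-z(v)$.

If $z(v)=0$, a main route attains the bound. Otherwise take a depot $d$ in the smallest set containing $v$. The part of $M_d$ from $v$ to $d$ has length $\pi_d$, and $\alpha_{vd}=\pi_d+z(d)-z(v)$. Together they form a route of length $\eta-z(v)$. ∎

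The next lemma allows $f$ to be replaced by $\min\{\eta,\rho(U)\}$ in the lifting problem.

**Lemma 3.3.** *For a rooted facet, $U\subseteq T$ and $v\in T$:*

1. *$f(U)\ge\min\{\eta,\rho(U)\}$;*
2. *if $\rho(U)<\eta$, then $f(U\cup(T\setminus H))\le\rho(U)$;*
3. *$f(T\setminus\{v\})\le\eta$.*

**Proof.** (1) By Lemma 3.2, a route shorter than $\eta$ contains at most one target of $H$. A solution on $U$ made of such routes therefore has length at least $\rho(U)$.

(2) For each $u\in U\cap H$, a shortest route through $u$ lies in a set $A_u\in\mathcal A$ with $A_u\cap H=\{u\}$. These sets are disjoint by laminarity. Use these routes, and serve the remaining targets of $T\setminus H$ by return trips of length zero.

(3) First let $v\ne r$. Choose a main route avoiding $A^\circ$, where $A$ is the largest set with entrance $v$. If no such set exists, choose any main route. Serve the targets off this route by return trips of length zero. If $v$ is among them, drop its trip.

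Otherwise let $a,b$ be the neighbours of $v$ on the main route. Neither lies in a set with entrance $v$. So, if $(a,b)$ is an arc, each set it pierces is pierced by $(a,v)$ or $(v,b)$, and $c(a,b)\le c(a,v)+c(v,b)$. The same holds with $a$ and $b$ exchanged. Hence $\alpha_{ab}\le\alpha_{av}+\alpha_{vb}$, and $v$ can be skipped.

Now let $v=r$. If $H=\{r\}$, then $f(T\setminus\{r\})=0$. Otherwise pick $u\in H\setminus\{r\}$ and a tight solution using $ru$, and let $b$ be the other neighbour of $r$. Since $\pi_u=0$ and $u$ lies in no $A^\circ$, we have $c(u,b)\le c(r,b)$, and $c(b,u)\le0$ if $(b,u)$ is an arc. Thus $\alpha_{ub}\le\alpha_{rb}$, and $r$ can be skipped. ∎

We can now list the liftings. For each cluster and each vector $0\le\beta\le\rho$, define

$$\sigma_h=\min_{v\in C_h}\rho_v,\qquad\lambda_h=\min_{v\in C_h}(\rho_v-\beta_v),\qquad X_h=\{v\in C_h:\rho_v-\beta_v=\lambda_h\}.$$

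A target $v\in C_h$ is *loose* if $0<\beta_v<\rho_v-\lambda_h$. The cluster $C_h$ is *loose* if $0<\lambda_h<\sigma_h$.

**Proposition 3.2 (lifting theorem).** *Let $\alpha x\ge\eta$ be a rooted facet, and let the clusters be arbitrary. If $\sum_h\sigma_h\ge\eta$, the only lifting is $\beta=0$. Otherwise the liftings are exactly the vectors $0\le\beta\le\rho$ such that*

(a) *$\beta(T)+\sum_h\lambda_h=\eta$;*

(b) *$|X_h|\ge2$ whenever $\lambda_h<\sigma_h$;*

(c) *the total number of loose targets and loose clusters is at most one.*

*No other facet of $P$ meets $Q$ in the given facet.*

**Proof.** We first show that

$$L=\{\beta\ge0:\ \beta_v=0\ (v\in W),\quad\beta(T\setminus U)+\rho(U)\ge\eta\ (U\in\mathcal U)\}. \tag{6}$$

The right side is contained in $L$ by Lemma 3.3(1). Conversely, let $\beta\in L$. Lemma 3.3(3) gives $\beta\ge0$, which settles the constraints with $\rho(U)\ge\eta$. If $\rho(U)<\eta$, put $U'=U\cup(T\setminus H)$. Then Lemma 3.3(2) gives $\beta(T\setminus U)\ge\beta(T\setminus U')\ge\eta-\rho(U)$. This proves (6).

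By Lemma 3.1, it remains to find the vertices of (6). If $\sum_h\sigma_h\ge\eta$, then $L$ is an orthant with vertex $0$. Assume the contrary, so that $0\notin L$.

The set $L$ is closed under increasing coordinates outside $W$, so its vertices are minimal points. If $\beta\in L$, then $\min\{\beta,\rho\}\in L$: to check the constraint for $U$, add to $U$ all $v$ with $\beta_v>\rho_v$. Hence vertices satisfy $\beta\le\rho$. For $0\le\beta\le\rho$,

$$\min_{U\in\mathcal U}\big(\beta(T\setminus U)+\rho(U)\big)=\beta(T)+\sum_h\lambda_h,$$

so minimality forces (a).

Now let $0\le\beta\le\rho$ vanish on $W$ and satisfy (a). Note that (b) itself forces $\beta$ to vanish on $W$. The constraint for $U$ is tight exactly when each $U\cap C_h$ is a nonempty subset of $X_h$, and a singleton if $\lambda_h>0$. Fix a tight set $U_0$ with one target in each cluster. Comparing tight sets that differ in one cluster shows that $\beta$ is a vertex exactly when the following system forces $\varepsilon=0$:

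- $\varepsilon_v=0$ whenever $\beta_v=0$;
- $\varepsilon$ is constant on each $X_h$;
- $\varepsilon$ vanishes on $X_h$ if $\lambda_h=0$ and $|X_h|\ge2$;
- $\varepsilon(T\setminus U_0)=0$.

The set $X_h$ contains a target with $\beta_v=0$ if and only if $\lambda_h=\sigma_h$. So if $\lambda_h<\sigma_h$ and $X_h=\{v\}$, the unit vector of $v$ solves the system. Thus (b) is necessary.

Under (b), the first three conditions leave one free parameter for each loose target and one for each loose cluster. Their coefficients in the last equation are $1$ and $|X_h|-1$, respectively, and both are nonzero. The system therefore forces $\varepsilon=0$ exactly when (c) holds. ∎

In summary, every lifting of a rooted facet can be written as

$$\alpha x\ge\sum_h\lambda_h+\sum_v\beta_vy_v,\quad\text{where }\lambda,\beta\ge0,\quad\sum_h\lambda_h+\beta(T)=\eta,\quad\lambda_h+\beta_v\le\rho_v\ (v\in C_h). \tag{7}$$

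When $\sum_h\sigma_h\ge\eta$, take here any numbers $0\le\lambda_h\le\sigma_h$ with sum $\eta$. A special case of the theorem covers the inequalities (3).

**Corollary 3.1.** *Suppose that a rooted facet has $\rho_v=\eta$ for all $v\in H$. If $H$ contains a cluster, the only lifted facet is $\alpha x\ge\eta$. Otherwise the lifted facets are exactly $\alpha x\ge\eta y_v$ for $v\in H$.*

For the nontrivial facets among (3), this recovers Propositions 3.3–3.5 of Sundar and Rathinam (2015) and shows that their lists are complete.

### 3.1 Additional facets specific to multiple depot problems

We next construct rooted facets in which $\rho_v/\eta$ takes any prescribed rational values in $[0,1]$. To our knowledge they are new.

Choose integers $q\ge2$, $K\ge1$ and $1\le\ell_i\le K$ for $i=1,\dots,q$, with $\ell_1=K$. Form a tree by gluing $q$ paths, the *legs*, at a centre $o$. Leg $i$ has $\ell_i$ edges and ends at the leaf $t_i$. Add a degenerate leg with $\ell_0=0$ and $t_0=o$. The centre belongs to every leg. Write $\operatorname{dist}$ for distance in the tree and $|p|=\operatorname{dist}(o,p)$.

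The depots are the nodes of the tree. The targets are $J=\{j_0,\dots,j_q\}$, with $r=j_0$, and one target $u_p$ for each non-leaf node $p$. The *spider inequality* is $\alpha x\ge2K$, where $\alpha=0$ on $\gamma(J)$ and

$$\begin{aligned}
\alpha_{j_id}&=K-\ell_i+\operatorname{dist}(t_i,d), &\qquad \alpha_{j_iu_p}&=\alpha_{j_ip}+1,\\
\alpha_{u_pu_{p'}}&=\operatorname{dist}(p,p'), & \alpha_{u_pd}&=\max\{0,\operatorname{dist}(p,d)-1\}.
\end{aligned}$$

Thus $\alpha_{j_id}$ equals $K-|d|$ if $d$ is on leg $i$, and $K+|d|$ otherwise.

**Proposition 3.3.** *The spider inequality is a rooted facet, with $\rho_{j_i}=2(K-\ell_i)$ and $\rho_{u_p}=0$.*

**Proof.** Put $\pi=0$ on $J$, $\pi_d=K-|d|$ and $\pi_{u_p}=K+1-|p|$. For $1\le s\le\ell_i$, take the set consisting of $j_i$ and all depots $p$ and targets $u_p$ with $p$ on leg $i$ and $|p|\ge s$. Give it weight $2$ and entrance $j_i$. This laminar system has $\alpha^*=\alpha$, so the inequality is rooted.

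A *connector* is a path $j_i,u_{p_1},\dots,u_{p_s},d$ with $s\ge0$, where $p_1,\dots,p_s,d$ are distinct nodes lying in this order on the tree path from $t_i$ to $d$. Its length is $\alpha_{j_id}$.

Given a connector, choose $i'\ne i$ such that $d$ is on leg $i$ or leg $i'$. Close the connector by the edge $dj_{i'}$ and any Hamiltonian path of $J$ from $j_{i'}$ to $j_i$. Serve the other targets by return trips of length zero. The result is a tight solution. Every edge occurs in one of these solutions, and none occurs in all of them. The face is proper, since a return trip from $r$ to a neighbour of $o$ has length $2K+2$.

Let $\xi x=\xi_0$ hold for all tight solutions. We show that, modulo the degree equations, $\xi$ is a multiple of $\alpha$.

Exchanging two consecutive inner vertices of the path on $J$ gives $\xi_{ab}+\xi_{a'b'}=\xi_{aa'}+\xi_{bb'}$ for all distinct $a,b,a',b'\in J$. Hence $\xi_{ab}=\nu_a+\nu_b$ on $\gamma(J)$ for some vector $\nu$; for $|J|=3$ this is automatic. Using the degree equations, we may assume that $\xi=0$ on $\gamma(J)$ and that $\xi_{u_pp}=0$ for all $p$. Moving a return trip then gives $\xi_{u_pd}=0$ for every neighbour $d$ of $p$.

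The tight solutions above now show that every connector from $j_i$ to $d$ has $\xi$-length $\xi_{j_id}$. They also show that $\xi_{j_id}+\xi_{j_{i'}d}=\xi_0$ whenever $d$ is on leg $i$ and $i'\ne i$. Since $|J|\ge3$, there are numbers $b_d$, with $b_o=0$, such that

$$\xi_{j_id}=\begin{cases}\xi_0/2-b_d&\text{if $d$ is on leg $i$,}\\ \xi_0/2+b_d&\text{otherwise.}\end{cases}$$

The connectors $r,u_o,d$ show that $b_d$ has a common value $\kappa$ at the neighbours of $o$.

Fix a leg $i\ge1$ with nodes $p_0=o,p_1,\dots,p_{\ell_i}$, and let $p_{-1}$ be a neighbour of $o$ on another leg. Put $b_s=b_{p_s}$ for $s\ge0$, and $b_{-1}=-\kappa$. Connectors with one inner vertex give

$$\xi_{ru_{p_s}}=\xi_0/2+b_{s+1},\qquad\xi_{j_iu_{p_s}}=\xi_0/2-b_{s-1}\qquad(0\le s<\ell_i).$$

For $0\le s\le\ell_i-2$, the connectors $r,u_{p_s},u_{p_{s+1}},p_{s+2}$ and $j_i,u_{p_{s+1}},u_{p_s},p_{s-1}$ give

$$b_{s+2}-b_{s+1}=\xi_{u_{p_s}u_{p_{s+1}}}=b_s-b_{s-1}.$$

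By induction, $b_d=\kappa|d|$ for all $d$.

Another tight solution serves $j_1$ by a return trip to $t_1$ and $J\setminus\{j_1\}$ by one route from $o$. It gives $\xi_{j_1t_1}=0$, so $\xi_0=2K\kappa$. Hence $\xi-\kappa\alpha$ vanishes on $(J:D)$ and sums to zero along every connector.

Take connectors $j_i,u_p,d$ with $d$ a neighbour of $p$. They show that $\xi-\kappa\alpha$ vanishes on all edges $j_iu_p$. General connectors with one inner vertex then handle the remaining edges $u_pd$, and those with two inner vertices handle the edges $u_pu_{p'}$. Thus $\xi=\kappa\alpha$, and the face is a nontrivial facet.

The targets $u_p$, and the $j_i$ with $\ell_i=K$, have return trips of length zero. For the others, Lemma 3.2(4) gives $\rho_{j_i}=2K-2\ell_i$. ∎

**Corollary 3.2.** *For every $n\ge6$ there is an instance with $n$ targets, $n-1$ depots and two clusters in which a rooted facet has exactly $2^{n-4}-(n-4)$ liftings. Only $O(n^3)$ of them arise by sequential lifting.*

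**Proof.** Take $K=2$, $q=n-3$ and $\ell_2=\dots=\ell_q=1$. Let $C_1=\{j_2,\dots,j_q\}$, and let $C_2$ contain the other four targets. Then $\eta=\rho_r=4$, $\rho=2$ on $C_1$, and $\rho=0$ elsewhere. By Proposition 3.2, the lifted facets are $\alpha x+2(1-y_r)\ge4$ and

$$\alpha x+\frac2{|X|-1}\sum_{v\in X}(1-y_v)\ge4\qquad(X\subseteq C_1,\ |X|\ge2).$$

Sequential lifting of an integral inequality produces integral coefficients, so it misses every $X$ with $|X|\ge4$. ∎

### 3.2 Lifting arbitrary facets

Unless $\mathrm P=\mathrm{NP}$, no efficiently computable formula extends Proposition 3.2 to all facets.

**Proposition 3.4.** *Given depots, clustered targets and an inequality guaranteed to define a facet of $Q$, it is NP-hard to compute any lifting of it.*

**Proof.** Let $\Gamma$ be a graph on $I=\{2,\dots,q\}$ without isolated vertices, and let $2\le K\le q$. Deciding whether $\Gamma$ has a vertex cover of size less than $K$ is NP-complete (Karp, 1972).

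Take the spider with $\ell_i=\ell:=K-1$ for $i\in I$. For each edge $ii'$ of $\Gamma$, add a new copy of $j_i$ and a new copy of $j_{i'}$, and let these two form a cluster. The original targets form one more cluster. Let $J_i$ consist of $j_i$ and its copies. Extend $\alpha$ by giving copies the coefficients of their originals, with $\alpha=0$ inside $J_i$. Consider

$$\hat\alpha x:=\alpha x+\ell\sum_{i\in I}x(\delta(J_i))\ \ge\ \hat\eta:=2K+2\ell|I|. \tag{8}$$

Below, $f$ and $L$ refer to (8). A spider solution is *expanded* by replacing each visited $j_i$, $i\in I$, with all of $J_i$ in any order.

*Validity.* In the spider, a set pierced by $(a,b)$ but by neither $(a,j_i)$ nor $(j_i,b)$ has entrance $j_i$. Hence $\alpha_{ab}\le\alpha_{aj_i}+\alpha_{j_ib}+2\ell$ for $i\in I$. It follows that skipping a target of $J_i$ never increases $\hat\alpha x$.

Let $U$ meet $J_i$ exactly for $i\in I'\subseteq I$. Skipping all but one target of each such $J_i$ leaves a spider solution. Lemma 3.3(1) then gives

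$$f(U)\ge2\ell|I'|+\min\{2K,2|I'|\}, \tag{9}$$

and the minimum may be replaced by $2K$ if $r\in U$. So (8) is valid for $Q$. Expanded spider solutions show that its face is nonempty and proper.

*Facet property.* Let $\xi x=\xi_0$ hold for all tight solutions. Using the degree equations of the copies, assume that $\xi_{rv}$ is constant over $v\in J_i$, for each $i\in I$.

Let $v,v'\in J_i$ be distinct, and let $b\notin\{r,v,v'\}$. Some expanded tight solution contains $r,v,v',b$ consecutively. If $b$ is in $J$ or is a copy, use the depot $o$. Otherwise use a connector beginning with $j_ib$, and close it with an index $i'\ne0$. Exchanging $v$ and $v'$ gives $\xi_{vb}=\xi_{v'b}$.

Thus $\xi$ is constant on each $\gamma(J_i)$, and elsewhere depends only on the originals of the ends. By Proposition 3.3, we may subtract a multiple of $\hat\alpha$ and degree equations so that only the constants on the sets $\gamma(J_i)$ remain.

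Now start at $t_i$, visit one target of $J_i$, then $r$, $j_1$ and the other sets $J_{i'}$ one after another, then the rest of $J_i$, and return to $t_i$. With return trips of length zero for the $u_p$, this solution has length $2+2\ell+2\ell|I|=\hat\eta$. Compared with an expanded solution, it has one edge fewer in $\gamma(J_i)$ and equally many in each other $\gamma(J_{i'})$. So all the constants vanish, and (8) defines a facet.

*Liftings.* Skipping targets, and expanding the spider solutions of Lemma 3.3(3), gives $f(T\setminus\{v\})\le\hat\eta$ for all $v$ and $f(T\setminus J_i)\le\hat\eta-2\ell$ for $i\in I$. These target sets belong to $\mathcal U$. Therefore

$$L\subseteq L_0:=\{\beta\ge0:\beta(J_i)\ge2\ell\ \ (i\in I)\}.$$

For $U\in\mathcal U$, the set $I'$ in (9) is a vertex cover. If every cover has at least $K$ vertices, (9) gives $L=L_0$. Every lifting then has $\beta(T)=2\ell|I|$.

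Suppose instead that $I'$ is a cover with $|I'|<K$. Let $U$ omit exactly $r$ and the sets $J_i$ with $i\in I\setminus I'$. Then $U\in\mathcal U$. Serving each remaining $J_i$ from $t_i$ gives $f(U)\le(2\ell+2)|I'|$. Hence every $\beta\in L$ has $\beta(T\setminus U)>2\ell|I\setminus I'|$ and $\beta(U)\ge2\ell|I'|$, so $\beta(T)>2\ell|I|$.

Any one lifting therefore decides the vertex cover instance. ∎

## 4. Separation algorithms

The liftings of rooted facets need not be enumerated in order to be enforced. We use the familiar device of splitting the variables by depot. For each $d\in D$, introduce nonnegative vectors $x^d$, supported on $\gamma(T\cup\{d\})$, $y^d\in\mathbb R^T$ and $w^d\in\mathbb R^m$, subject to

$$\begin{gathered}
x=\sum_dx^d,\qquad y=\sum_dy^d,\qquad\sum_dw^d=\mathbf 1,\qquad x^d(\delta(v))=2y^d_v\quad(v\in T),\\
x^d(\delta(S))\ge2y_v^d\quad(v\in S\subseteq T),\qquad x^d(\delta(S))\ge2w_h^d\quad(C_h\subseteq S\subseteq T).
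\end{gathered} \tag{10}$$

A solution meeting all clusters satisfies (10): group its routes by depot, and set $w_h^d=1$ for one depot that serves $C_h$.

**Proposition 4.1.** *System (10) implies every lifting of every rooted facet. Given a rational point $(x^*,y^*)$, one can in polynomial time either certify that it satisfies all these inequalities or find a violated inequality valid for $P$.*

**Proof.** Write the lifting in the form (7). It suffices to show, for each depot $d$, that

$$\alpha x^d\ge\sum_h\lambda_hw_h^d+\sum_v\beta_vy_v^d. \tag{11}$$

Call the singletons and the clusters contained in $H$ *items*. A singleton $\{v\}$ has weight $\beta_v$ and value $y_v^d$. A cluster $C_h$, counted as a separate item, has weight $\lambda_h$ and value $w_h^d$. By (7), the right side of (11) is the weighted sum of the values. The total weight is $\eta$, and the items containing a target $v$ weigh at most $\rho_v$.

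For $v\in T\cup\{d\}$, put

$$\theta_v^-=\pi_v+\sum\{z_A:d\in A,\ v\in A^\circ\},\qquad\theta_v^+=\pi_v+\sum\{z_A:d\in A,\ v\in A\}.$$

For $0<\theta<\theta_d^-$, let $S_\theta=\{v:\theta_v^+<\theta\}$ and $N_\theta=\{v:\theta_v^->\theta\}$. Then $r\in S_\theta$ and $d\in N_\theta$. Since $c(u,v)\ge\theta_v^--\theta_u^+$ for every arc,

$$\alpha x^d\ge\int_0^{\theta_d^-}x^d(S_\theta:N_\theta)\,\mathrm d\theta.$$

The sets containing $d$ form a chain, and only their entrances have $\theta_v^-<\theta_v^+$. Suppose that $B\subset A$ are in the chain and $g_A\ne g_B$. By ii, every set $C$ of the chain containing $g_A$ has $g_B\in C^\circ$. With i, this gives $\theta^+_{g_A}\le\theta^-_{g_B}$. So the nondegenerate intervals $[\theta_v^-,\theta_v^+]$ have disjoint interiors. They lie in $[0,\theta_d^-]$ by i, and their total length is $z(d)$.

For almost every $\theta$, therefore, $S_\theta\cup N_\theta$ omits either no target or a single target $g$. Put $\omega(\theta)=2$ in the first case and $\omega(\theta)=1$ in the second. The integral of $\omega$ is $2\theta_d^--z(d)=\eta$. In the second case, (10) gives

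$$2x^d(S_\theta:N_\theta)=x^d(\delta(S_\theta))+x^d(\delta(S_\theta\cup\{g\}))-x^d(\delta(g))\ge x^d(\delta(S_\theta)).$$

In both cases, $x^d(S_\theta:N_\theta)$ is thus at least $\omega(\theta)$ times the value of any item contained in $S_\theta$.

Let $\mu$ be the largest value of an item. By Lemma 3.2, the sets of the chain together contain at most one target of $H$, and all other targets of $H$ lie in every $S_\theta$. If the chain contains none, then $\alpha x^d\ge\eta\mu$, which implies (11).

Otherwise call that target $j$, and let $\mu'\le\mu$ be the largest value of an item avoiding $j$. We have $\theta_j^-=0$ and $\theta_j^+\le z(j)=\eta-\rho_j$. Hence

$$\alpha x^d\ge\theta_j^+\mu'+(\eta-\theta_j^+)\mu\ge(\eta-\rho_j)\mu'+\rho_j\mu.$$

The items containing $j$ weigh at most $\rho_j$, so (11) follows.

By the max-flow min-cut theorem, the cut constraints in (10) can be replaced by one flow for each depot–target pair and each depot–cluster pair. This gives a linear system of polynomial size. Solve it with $(x,y)=(x^*,y^*)$. If it is feasible, all the liftings hold. If not, Farkas' lemma yields an inequality valid for its projection, and hence for $P$, that $(x^*,y^*)$ violates. ∎

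The inequality returned by this procedure need not itself define a facet.

## 5. Conclusion

For rooted facets of the MDTSP polytope, all liftings to the GMDTSP polytope have been listed in closed form, and one compact linear program enforces them. The list can be exponentially longer than the one that sequential lifting provides. For unrestricted facets, finding a single lifting is NP-hard.

The closed form is proved only for rooted facets, and comb inequalities were not treated. The hardness proof uses a growing number of depots, so the complexity for a fixed number remains open. It also remains to decide which laminar inequalities define facets, and to test the new inequalities in a branch-and-cut algorithm.
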